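# Compressing the reference matrices in GCUR decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized CUR (GCUR) decomposition approximates a matrix $A$ relative to a reference matrix $B$ with $n$ columns. We ask how many rows of $B$ are needed for this purpose. For every $p\ge1$, we show that $n+p$ weighted rows reproduce the generalized SVD (GSVD) with exactly the twice-Ramanujan distortion of Batson, Spielman and Srivastava, with an effective dimension of the pair in place of the ambient dimension. Nothing is assumed about the rank of $A$ or the condition number of $B$. Hence $n+O(k/\varepsilon^2)$ rows give a $(1+\varepsilon)$-optimal truncated GSVD of rank $k$, and $n+1$ rows already give a squared error within a factor $O(k^2)$ of the optimum. For the restricted SVD of a matrix triplet, we compress both reference matrices at once with the same order of oversampling. The selection is deterministic and takes polynomially many operations. An example shows that, for the generalized singular values, the order $k/\varepsilon^2$ cannot be reduced.

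## 1 Introduction

A CUR decomposition describes a data matrix through some of its own columns and rows [13]. Often the features of interest are those that stand out against a background data set or a known noise covariance. Gidisu and Hochstenbach introduced the GCUR decomposition of a pair $(A,B)$ for this setting [9], and later the RSVD-CUR decomposition of a triplet $(A,B,G)$ [10]. They select indices by applying the discrete empirical interpolation method (DEIM) to the leading vectors of the GSVD and of the restricted SVD (RSVD), respectively.

Cao, Wei and Xie [4] accelerated both decompositions by random projection; see [12, 14, 16] for related methods. Their GCUR algorithm reduces $A$ to $k+p$ rows and leaves $B$ untouched. Their RSVD algorithm does project the reference matrices, but the analysis bounds only the errors in those matrices, not the effect on the restricted singular values and vectors. This raises a question.

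*How much of a reference matrix must be kept in order to compute a rank-$k$ approximation relative to it?*

A low-rank approximation of $B$ will not do. If $A$ has full column rank and fewer than $n$ rows of $B$ remain, infinite generalized singular values appear. At the other extreme, the theorem of Batson, Spielman and Srivastava [3] preserves all of $B^{\mathrm T}B$ with $O(n/\varepsilon^2)$ weighted rows. That count does not improve when $k$ is small. Cohen, Nelson and Woodruff [7] replaced the dimension in [3] by a stable rank, which leads to subsets of size $O(k/\varepsilon^2)$ for low-rank approximation [5]. These results concern a Gram matrix, whereas the GSVD involves its inverse.

The closest earlier result known to us is due to Li and Schild [11]. They preserve the inverse of a graph Laplacian on an $r$-dimensional subspace by a reweighted minor with $O(r\log r/\varepsilon^2)$ edges. Giving the contracted edges large weights yields a subgraph with $n+O(r\log r/\varepsilon^2)$ edges. In our setting this covers an incidence matrix $B$ and a matrix $A$ of rank $r$. It gives no saving for the full-rank data to which GCUR is applied.

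Our answer is that the oversampling of a reference matrix should be counted from $n$, and that it then depends only on an effective dimension $r$ of the pair. Put $M_0=A(B^{\mathrm T}B)^{-1}A^{\mathrm T}$. For $\lambda>0$, $p\ge1$ and $r\ge\max\{1,\operatorname{tr}M_0(M_0+\lambda I)^{-1}\}$, we find $n+p$ weighted rows of $B$ whose corresponding matrix $M$ satisfies
$$
\frac{1-\omega}{1+\omega}\,(M_0-\omega\lambda I)\preceq M\preceq\frac{1+\omega}{1-\omega}\,(M_0+\omega\lambda I),\qquad \omega=\sqrt{\frac r{p+r}} .
$$
This inequality contains the main theorem of [3] with its exact constant. We then extend the compression to triplets, where the selections from the two reference matrices interact.

The proof uses the barrier functions of [3], with movable barriers as in [1]. It removes rows by rank-one updates, as in [2, 8, 11]. The new step is to bring the weights close to a stationary point before each removal. At such a point, a single averaging argument controls both barriers without any loss in the constant.

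Section 2 collects notation and a lemma on dominant subspaces. Sections 3 and 4 treat pairs and triplets. Section 5 contains examples, including the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order. Eigenvalues $\operatorname{eig}_i$ and singular values are listed in non-increasing order and padded with zeros.

### 2.1 GSVD and RSVD

Let $A\in\mathbb R^{m\times n}$, and let $B\in\mathbb R^{d\times n}$ have full column rank. In the GSVD
$$A=U\Gamma Y^{\mathrm T},\qquad B=V\Sigma Y^{\mathrm T},$$
the diagonal entries satisfy $\gamma_i^2+\beta_i^2=1$. The generalized singular values $\sigma_i=\gamma_i/\beta_i$ are the singular values of $AB^\dagger$. Thus
$$M_0=A(B^{\mathrm T}B)^{-1}A^{\mathrm T}$$
has eigenvalues $\sigma_i^2$ and eigenvectors $u_i$. The truncated GSVD $U_kU_k^{\mathrm T}A$ minimizes $\|(A-X)B^\dagger\|_F^2$ over matrices $X$ of rank at most $k$, and the minimum is
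$$\Delta_k=\sum_{i>k}\sigma_i^2 .$$
The effective dimension at level $\lambda$ is $r_\lambda=\operatorname{tr}M_0(M_0+\lambda I)^{-1}$. As in [6],
$$
r_\lambda\le k+\Delta_k/\lambda\le2k\qquad\text{if }\lambda>0\text{ and }k\lambda\ge\Delta_k. \tag{2.1}
$$

For a triplet, $B\in\mathbb R^{m\times\ell}$ has full row rank and $G\in\mathbb R^{d\times n}$ has full column rank. The restricted singular values [15] are the singular values of $B^\dagger AG^\dagger$, and we use $\sigma_i$ and $\Delta_k$ for them as well. The truncated RSVD of rank $k$ is $B[B^\dagger AG^\dagger]_kG$, where $[\cdot]_k$ is the truncated SVD. It minimizes $\|B^\dagger(A-X)G^\dagger\|_F^2$, with minimum $\Delta_k$.

### 2.2 Weighted Subsets and Dominant Subspaces

Let $b_j^{\mathrm T}$ be the rows of the matrix $B$ of a pair. For $w\in\mathbb R^d_{\ge0}$, put
$$B_w=\operatorname{diag}(w)^{1/2}B,\qquad L=B_w^{\mathrm T}B_w,\qquad M=M(w)=AL^{-1}A^{\mathrm T}.$$
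We always require $L$ to be nonsingular. For $j$ in the support $J$ of $w$, define
$$f_j=\sqrt{w_j}\,AL^{-1}b_j,\qquad \mu_j=1-w_jb_j^{\mathrm T}L^{-1}b_j\in[0,1].$$
Then
$$
\sum_{j\in J}f_jf_j^{\mathrm T}=M,\qquad\sum_{j\in J}\mu_j=|J|-n. \tag{2.2}
$$
By the Sherman–Morrison formula, multiplying $w_j$ by $1+c$ changes $M$ to
$$
M+tf_jf_j^{\mathrm T},\qquad t=-\frac{c}{1+c(1-\mu_j)}. \tag{2.3}
$$
Row $j$ can be deleted if $\mu_j>0$, and deletion corresponds to $t=1/\mu_j$.

For $0<\omega<1$ we always put $\rho=(1+\omega)/(1-\omega)$. We write $M\approx_{\omega,\lambda}M_0$ if
$$
\rho^{-1}(M_0-\omega\lambda I)\preceq M\preceq\rho(M_0+\omega\lambda I). \tag{2.4}
$$
For an orthogonal projector $P$ of rank at most $k$, its excess is
$$\operatorname{ex}(M,P)=\sum_{i\le k}\operatorname{eig}_i(M)-\operatorname{tr}(PM).$$
The next lemma is a variant of the projection-cost arguments in [5, 6].

**Lemma 2.1.** *Let $M,M_0\succeq0$ have order at least $k$, with $M\approx_{\omega,\lambda}M_0$. Put $\Delta=\sum_{i=k+1}^{2k}\operatorname{eig}_i(M_0)$. Then*
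$$\operatorname{ex}(M_0,P)\le\rho\operatorname{ex}(M,P)+(\rho^2-1)\Delta+(\rho^2+2)\omega k\lambda .$$

*Proof.* Let $P_*$ project onto $k$ leading eigenvectors of $M_0$, and let $Q$ project onto $\operatorname{Ran}P+\operatorname{Ran}P_*$. The projectors $Q-P$ and $Q-P_*$ have ranks at most $2k$ and $k$. Hence $s=\operatorname{tr}((Q-P_*)M_0)\le\Delta$. By (2.4),
$$\operatorname{tr}((Q-P)M)\le\operatorname{tr}((Q-P_*)M)+\operatorname{ex}(M,P)\le\rho(s+\omega k\lambda)+\operatorname{ex}(M,P),$$
$$\operatorname{ex}(M_0,P)=\operatorname{tr}((Q-P)M_0)-s\le\rho\operatorname{tr}((Q-P)M)+2\omega k\lambda-s .$$
Substitute the first inequality into the second. ∎

## 3 Compression for GCUR

### 3.1 GCUR

The GCUR approximation of $A$ is built from the columns $A(:,\mathbf p)$ and the rows $A(\mathbf s_A,:)$. DEIM obtains $\mathbf s_A$ from $u_1,\dots,u_k$ and $\mathbf p$ from the first $k$ columns of $Y$ [9]. Those columns are multiples of $A^{\mathrm T}u_1,\dots,A^{\mathrm T}u_k$. The reference matrix therefore enters the approximation of $A$ only through $M_0$, and it is $M_0$ that we aim to preserve.

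### 3.2 Compression by Reweighting and Deletion

Fix an integer $p\ge1$, a number $\lambda\ge0$ with $M_0+\lambda I\succ0$, and a number $r\ge\max\{1,r_\lambda\}$. Set
$$\omega=\sqrt{r/(p+r)},\qquad T_\pm=M_0\pm\omega\lambda I .$$
Then $T_+\succ0$, while $T_-$ may be indefinite. We assume $A\ne0$ and $d>n+p$, since otherwise there is nothing to prove.

A *state of level* $q\ge0$ consists of weights $w$ with $|J|=n+p+q$ and numbers $\zeta_\pm>0$ such that
$$\zeta_-T_-\prec M\prec\zeta_+T_+\qquad\text{and}\qquad h_+>0,$$
where
$$K_\pm=(M-\zeta_\pm T_\pm)^{-1},\qquad h_\pm=p+\operatorname{tr}(MK_\pm).$$
Since $K_-\succ0\succ K_+$, we have $h_+\le p\le h_-$. Define
$$H_\pm=h_\pm+q,\qquad E_\pm=\zeta_\pm H_\pm/h_\pm,\qquad \Psi=\log\frac{E_+}{\rho^2E_-}.$$
The numbers $E_\pm$ forecast the positions of the two barriers after $q$ more deletions.

A *move* multiplies one of $w_j$, $\zeta_+$, $\zeta_-$ by $e^{\delta}$ or $e^{-\delta}$. Here $\delta=d^{-C_0}$ for a sufficiently large absolute constant $C_0$.

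---

**Algorithm 1** Row compression of the reference matrix

**Input:** $A$, $B$, $\lambda$, $r$, $p$, and a final level $0\le q_*\le d-n-p$.

**Output:** a state of level $q_*$.

1. Set $w=(1,\dots,1)$, $\zeta_\pm=1/(1\mp\omega)$ and $q=d-n-p$.
2. While $q>q_*$ and $E_+>\rho^2\zeta_-$:
   - if some move gives a state and lowers $\Psi$ by at least $\delta^2$, make it;
   - otherwise, among the row deletions that give a state, make one with the smallest $\Psi$.
3. While $q>q_*$: multiply $\zeta_+$ by $H_+/(H_+-1)$. Then, among the row deletions that give a state, make one with the largest $h_+$.
4. With $c=\rho\zeta_-$, multiply $w$ by $c$ and divide $\zeta_\pm$ by $c$.

---

We first record how a state changes. Let $q\ge1$, and omit the sign in formulas that hold for both signs. For $j\in J$, put
$$y_j=f_j^{\mathrm T}Kf_j,\qquad e_j=f_j^{\mathrm T}(KMK-K)f_j,\qquad\nu_j=\mu_j+y_j,$$
$$x_j=\frac{qe_j}{hH},\qquad a_j=\frac{Hx_j-\nu_j}{H^2},\qquad D_j=(q-1)x_j-qHa_j=\frac{q\nu_j-Hx_j}{H}.$$

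The eigenvalues $\theta_i$ of $MK$ are real, are all nonnegative or all nonpositive, and sum to $h-p$. From (2.2),
$$
\sum_jy_j=h-p,\qquad\sum_j\nu_j=H,\qquad\sum_je_j=\sum_i\theta_i(\theta_i-1),\qquad\sum_ja_j=\frac{\sum_jx_j-1}{H}. \tag{3.1}
$$
Also $0\le f_j^{\mathrm T}KMKf_j\le|h-p|\,|y_j|$. This gives $|e_j|\le(|h-p|+1)|y_j|$ and $-y_j^-\le e_j^-\le(h_--p)y_j^-$. It follows that
$$
e_j^+\ge|y_j^+|,\qquad|x_j^-|\le\nu_j^-,\qquad D_j^-\ge\frac{qp\,\nu_j^-}{h_-H_-}. \tag{3.2}
$$

We have $\operatorname{tr}(MK)=m+\zeta\operatorname{tr}(TK)$ and $\zeta KTK=KMK-K$. Hence the update $M\to M+tf_jf_j^{\mathrm T}$ preserves the definiteness of $K$ if $1+ty_j>0$, and it gives
$$
h\ \to\ h-\frac{te_j}{1+ty_j}. \tag{3.3}
$$
Next, $M-e^s\zeta T=e^sK^{-1}-(e^s-1)M$. So the update $\zeta\to e^s\zeta$ gives
$$
h\ \to\ p+\sum_i\frac{\theta_i}{e^s-(e^s-1)\theta_i}, \tag{3.4}
$$
and it preserves definiteness while these denominators remain positive. Differentiating (3.3) and (3.4), and using (2.3), we obtain
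$$
\frac{\partial\Psi}{\partial\log w_j}=x_j^--x_j^+,\qquad\frac{\partial\Psi}{\partial\log\zeta_\pm}=\pm\Big(1-\sum_jx_j^\pm\Big). \tag{3.5}
$$

Finally, suppose that $D_j^+>0$ and $D_j^->0$. Since $x_j^+\ge0$, we get $\nu_j^+>0$, so $\mu_j>0$ and $\nu_j^->0$. By (3.3) with $t=1/\mu_j$, deleting row $j$ gives a state of level $q-1$ with
$$
h'=h-\frac{e_j}{\nu_j}=\frac{hHD_j}{q\nu_j}>0,\qquad
\frac{E'}{E}=\frac hH+\frac{q(q-1)\nu_j}{H^2D_j}=1+\frac{qa_j}{D_j}. \tag{3.6}
$$

The following inequality turns the comparison of the two ratios $E'_\pm/E_\pm$ into a linear condition.

**Lemma 3.1.** *Let $q\ge1$, $x\ge0$, $H_-\ge H_+>0$ and $a_-\ge a_+$. Put $D_\pm=(q-1)x-qH_\pm a_\pm$. If $D_->0$, then $D_+>0$ and $a_+/D_+\le a_-/D_-$.*

*Proof.* If $a_+<0$, then $D_+>0$. If $a_+\ge0$, then $D_+\ge D_->0$. The second claim is clear when $a_+\le0\le a_-$. Otherwise $a_+a_->0$, and
$$a_-D_+-a_+D_-=(q-1)x(a_--a_+)+qa_+a_-(H_--H_+)\ge0 .\qquad∎$$

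The lemma needs the same $x$ for both signs. By (3.5), this is exactly what stationarity of the weights provides. The next lemma shows that approximate stationarity is enough.

**Lemma 3.2.** *Consider a state with $q\ge1$ and $h_-\le2d^2$. Suppose that no move gives a state in which $\Psi$ is lower by at least $\delta^2$. Then some deletion gives a state and raises $\Psi$ by at most $1/(2d^2)$.*

*Proof.* We write $O^*(\cdot)$ for a bound up to a factor $d^{C}$, where $C$ is an absolute constant independent of $C_0$.

*Step 1: $h_+\ge1/10$.* Suppose not, and increase $\log\zeta_+$ by $\delta$. This always gives a state. By (3.1) and (3.4), $h_+$ increases at a rate between $p-h_+$ and $p(p+1)$, so it stays below $1/5$. Along the way,
$$\frac{\partial\Psi}{\partial\log\zeta_+}\le1-\frac{q(p-h_+)}{h_+(h_++q)}\le1-\frac45\cdot5\cdot\frac56<-1 .$$
This move lowers $\Psi$ by more than $\delta$, a contradiction.

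*Step 2: near stationarity.* Now $h_\pm$, $1/h_\pm$, $y_j^\pm$, $e_j^\pm$ and $\sum_i|\theta_i^\pm|$ are all $O^*(1)$. By (2.3), (3.3) and (3.4), every move gives a state, and the second derivative of $\Psi$ along it is $O^*(1)$. Neither direction lowers $\Psi$ by $\delta^2$, so each derivative in (3.5) is $O^*(\delta)$. With (3.1), this gives
$$
x_j^+-x_j^-=O^*(\delta),\qquad\sum_{j\in J}a_j^\pm=O^*(\delta). \tag{3.7}
$$

*Step 3: choice of the row.* Let $J_0=\{j\in J:\nu_j^-\ge\sqrt\delta\}$. For $j\notin J_0$, we have $\mu_j<\sqrt\delta$ and $|x_j^-|<\sqrt\delta$. Then $x_j^+=O^*(\sqrt\delta)$ by (3.7), and $y_j^+=O^*(\sqrt\delta)$ by (3.2). Hence $a_j^\pm=O^*(\sqrt\delta)$ for these $j$. Therefore
$$\sum_{j\in J_0}(a_j^--a_j^+)\ge-O^*(\sqrt\delta),\qquad\sum_{j\in J_0}\nu_j^-\ge H_--d\sqrt\delta\ge1 .$$
So there is $j\in J_0$ such that, with $\nu=\nu_j^-$,
$$a_j^--a_j^+\ge-O^*(\sqrt\delta)\,\nu .$$
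Since $\nu\ge\sqrt\delta$, we also have $|x_j^+-x_j^-|=O^*(\sqrt\delta)\,\nu$.

*Step 4: the deletion.* Put
$$\tilde a=\max\{a_j^-,a_j^+\},\qquad\tilde D=(q-1)x_j^+-qH_-\tilde a .$$
These differ from $a_j^-$ and $D_j^-$ by $O^*(\sqrt\delta)\,\nu$. By (3.2), $|a_j^-|\le2\nu$ and $\nu/D_j^-=O^*(1)$, with $D_j^->0$. Thus $\tilde D>0$ and
$$\tilde a/\tilde D=a_j^-/D_j^-+O^*(\sqrt\delta).$$
Lemma 3.1, with $x=x_j^+$, $a_-=\tilde a$ and $a_+=a_j^+$, gives $D_j^+>0$ and $a_j^+/D_j^+\le\tilde a/\tilde D$. By (3.6), deleting row $j$ gives a state with
$$E_+'/E_+\le E_-'/E_-+O^*(\sqrt\delta).$$
Finally, $E_-'/E_-\ge h_-/H_-\ge1/d$. So $\Psi$ rises by at most $O^*(\sqrt\delta)$, which is at most $1/(2d^2)$ when $C_0$ is large. ∎

**Lemma 3.3.** *Each pass through line 3 of Algorithm 1 gives a state, does not increase $E_+$, and leaves $\zeta_-$ unchanged.*

*Proof.* We omit the sign $+$. As a function of $\zeta$,
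$$h(\zeta)=p-\sum_i\frac{\xi_i}{\zeta-\xi_i},$$
where the $\xi_i\ge0$ are the eigenvalues of $T_+^{-1}M$. This function is concave and strictly increasing.

Let $h$ and $H$ be the values before the pass, and put $\tilde\zeta=\zeta H/(H-1)$ and $\tilde h=h(\tilde\zeta)$. At $\tilde\zeta$, concavity gives
$$\sum_je_j=\tilde\zeta\,\frac{dh}{d\zeta}(\tilde\zeta)\le\tilde\zeta\,\frac{\tilde h-h}{\tilde\zeta-\zeta}=H(\tilde h-h),$$
while $\sum_j\nu_j=\tilde h+q>H$. Hence some $j$ satisfies $(\tilde h-h)\nu_j>e_j\ge0$.

This row can be deleted, and by (3.3) the new value $\tilde h-e_j/\nu_j$ exceeds $h$. The new $E_+$ is therefore at most $\tilde\zeta(h+q-1)/h=\zeta H/h$, which is the old one. The lower barrier remains valid because deletion increases $M$. ∎

We can now prove the main result.

**Theorem 3.4.** *Algorithm 1 uses a number of real operations that is polynomial in $m$ and $d$. It returns a state of level $q_*$ with*
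$$\zeta_-=1/\rho,\qquad\zeta_+\le\rho,\qquad E_+\le\rho^2E_- .$$
*In particular, for $q_*=0$ it selects $n+p$ weighted rows of $B$ such that*
$$
\rho^{-1}(M_0-\omega\lambda I)\preceq M(w)\preceq\rho(M_0+\omega\lambda I),\qquad\omega=\sqrt{\frac r{p+r}}. \tag{3.8}
$$

*Proof.* In line 1,
$$M_0-\zeta_\pm T_\pm=\mp\frac{\omega}{1\mp\omega}(M_0+\lambda I).$$
Since $r_\lambda\le r=p\omega^2/(1-\omega^2)$, we get
$$h_+\ge\frac p{1+\omega},\qquad h_-\le\frac p{1-\omega}.$$
So line 1 defines a state. With $\omega'=q\omega/(p+q)$, these bounds give $E_+/E_-\le\rho(1+\omega')/(1-\omega')$. Therefore
$$\Psi\le\log\frac{1+\omega'}{1-\omega'}-\log\frac{1+\omega}{1-\omega}\le-2(\omega-\omega')=-\frac{2p\omega}{d-n}\le-\frac1d,$$
where we used $p\omega\ge p/\sqrt{p+1}\ge1/2$.

We claim that $\Psi\le-1/(2d)$ throughout line 2. If this holds and $E_+>\rho^2\zeta_-$, then
$$
\log(1+q/h_-)=\log(E_-/\zeta_-)>-\Psi\ge1/(2d). \tag{3.9}
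$$
Thus $h_-<2dq\le2d^2$, and Lemma 3.2 applies whenever no move is available. There are fewer than $d$ deletions, and each raises $\Psi$ by at most $1/(2d^2)$. The claim follows by induction.

By (3.9), $\Psi>-\log d$ before every move. So there are at most $1+\delta^{-2}\log d$ moves, and the operation count is polynomial.

If line 2 ends with $q=q_*$, then $E_+\le\rho^2E_-$ by the claim. Otherwise it ends with $E_+\le\rho^2\zeta_-$. Lemma 3.3 preserves this inequality, and $\zeta_-\le E_-$, so again $E_+\le\rho^2E_-$.

Since $h_+\le h_-$, we have $\zeta_+/\zeta_-\le E_+/E_-\le\rho^2$. Line 4 divides $M$ and $\zeta_\pm$ by the same number, which leaves $h_\pm$ and $E_+/E_-$ unchanged. It makes $\zeta_-=1/\rho$, and hence $\zeta_+\le\rho$. ∎

### 3.3 Error Bounds for the Compressed GSVD

**Theorem 3.5.** *Let $1\le k\le\min\{m,n\}$, $p\ge1$, $\lambda>0$ and $k\lambda\ge\Delta_k$. Put $\omega=\sqrt{2k/(p+2k)}$. There are weights $w$ with at most $n+p$ nonzero entries such that the generalized singular values $\tilde\sigma_i$ and the truncated GSVD $\tilde A_k$ of $(A,B_w)$ satisfy*
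$$\rho^{-1}(\sigma_i^2-\omega\lambda)\le\tilde\sigma_i^2\le\rho(\sigma_i^2+\omega\lambda)\qquad\text{for all }i,$$
$$\|(A-\tilde A_k)B^\dagger\|_F^2\le\rho^2\Delta_k+(\rho^2+2)\omega k\lambda .$$

*Proof.* By (2.1), Theorem 3.4 applies with $r=2k$. The first bound follows from (3.8) and the monotonicity of eigenvalues.

For the second, $\tilde A_k=PA$, where $P$ projects onto $k$ leading eigenvectors of $M(w)$. The squared error equals $\Delta_k+\operatorname{ex}(M_0,P)$. Apply Lemma 2.1 with $\operatorname{ex}(M(w),P)=0$. ∎

The error is measured relative to the original $B$. Suppose that $\Delta_k>0$ and take $\lambda=\Delta_k/k$. Two choices of $p$ are worth recording.

- For $0<\varepsilon\le1$ and $p=\lceil200k/\varepsilon^2\rceil$, we have $\omega\le\varepsilon/10$. Then
$$|\tilde\sigma_i^2-\sigma_i^2|\le\varepsilon(\sigma_i^2+\Delta_k/k),\qquad\|(A-\tilde A_k)B^\dagger\|_F^2\le(1+\varepsilon)\Delta_k .$$
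- For $p=1$, we have $\rho\le4(2k+1)$. So $n+1$ rows give a squared error of at most $64(2k+1)^2\Delta_k$.

Neither bound involves $m$, $n$, $d$ or the condition number of $B$. They concern the subspaces that are passed to DEIM. We do not claim that DEIM returns the same indices for both pairs.

## 4 Compression for RSVD-CUR

### 4.1 RSVD-CUR

The RSVD-CUR decomposition selects rows and columns of $A$ from bases of the column and row spaces of the truncated RSVD [10]. We now replace $B$ and $G$ by
$$B_v=B\operatorname{diag}(v)^{1/2},\qquad G_w=\operatorname{diag}(w)^{1/2}G,$$
and show that the truncated RSVD remains nearly optimal.

Applying Theorem 3.4 twice meets two obstacles. First, (3.8) allows every small eigenvalue to grow by about $\omega\lambda$, so the first compression might inflate the effective dimension seen by the second. Second, the compressed truncation is an oblique projection of $A$, so a good column space does not by itself imply a small error.

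### 4.2 Preserving the Effective Dimension

Stopping Algorithm 1 early removes the first obstacle. From here on, the constants in $O(\cdot)$ are absolute.

**Lemma 4.1.** *Let a pair $(A,B)$ satisfy $r_\lambda\le2k$, where $\lambda>0$ and $k\ge1$. Let $0<\omega\le1/10$. There are weights $w$ with at most $n+O(k/\omega^2)$ nonzero entries such that*
$$M(w)\approx_{\omega,\lambda}M_0,\qquad\operatorname{tr}\big(M(w)(M_0+\lambda I)^{-1}\big)=O(k).$$

*Proof.* Put $p=\lceil3k/\omega^2\rceil$ and $r=p\omega^2/(1-\omega^2)\ge3k$. If $d\le n+2p$, keep all rows with weight one. Otherwise run Algorithm 1 with $q_*=p$ on the pair
$$\big(\operatorname{diag}(A,\sqrt\lambda),\ \operatorname{diag}(B,1)\big),$$
whose effective dimension is $r_\lambda+1/2\le r$.

The added row cannot be deleted, so $n+2p$ rows of $B$ remain. All matrices are block diagonal, and the leading blocks give $M(w)\approx_{\omega,\lambda}M_0$. The last diagonal entries give $\zeta_-(1-\omega)<\zeta_+(1+\omega)$, that is, $\zeta_+>\rho^{-2}$.

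Let $\varphi=p-h_+$. Then $\varphi\ge\operatorname{tr}(MT_+^{-1})/\zeta_+$. At level $q=p$,
$$\zeta_+(2+\varphi/p)\le E_+\le\rho^2E_-\le2\rho^2\zeta_-=2\rho .$$
Hence
$$\operatorname{tr}(MT_+^{-1})\le2p(\rho-\rho^{-2})=O(k/\omega),$$
and the same bound holds for the leading blocks.

For these blocks, $T_+\preceq\omega(M_0+\lambda I)+M_0$, and all the matrices in this inequality commute. Thus
$$(M_0+\lambda I)^{-1}\preceq\omega T_+^{-1}+M_0(M_0+\lambda I)^{-1}T_+^{-1}.$$
Using $M\preceq\rho T_+$, we conclude that $\operatorname{tr}(M(M_0+\lambda I)^{-1})\le O(k)+\rho r_\lambda=O(k)$. ∎

### 4.3 Error Bounds for the Compressed RSVD

To remove the second obstacle, we select the columns of $B$ for the data both before and after $G$ is compressed. We also discard very small computed singular values.

---

**Algorithm 2** Compressed RSVD

**Input:** $(A,B,G)$, a rank $k$, a level $\lambda>0$ with $k\lambda\ge\Delta_k$, and $\omega\le1/10$.

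**Output:** weights $v$, $w$ and a matrix $X$ of rank at most $k$.

1. Apply Lemma 4.1 to $((BB^{\mathrm T})^{-1/2}A,\,G)$ to obtain $w$.
2. Form $N=\big[A(G^{\mathrm T}G)^{-1/2}\ \ A(G_w^{\mathrm T}G_w)^{-1/2}\big]$.
3. Apply Algorithm 1 to $(N^{\mathrm T},B^{\mathrm T})$, with $q_*=0$ and the same $\lambda$ and $\omega$, to obtain $v$.
4. Compute the restricted singular values $\tilde\sigma_i$ of $(A,B_v,G_w)$. Let $k'$ be the number of $i\le k$ with $\tilde\sigma_i^2\ge4\omega\lambda$.
5. Return the truncated RSVD $X$ of $(A,B_v,G_w)$ of rank $k'$.

---

**Theorem 4.2.** *Let $1\le k\le\min\{m,n\}$ and $0<\varepsilon\le1$. Take $\omega=c\varepsilon$ for a sufficiently small absolute constant $c$. Then Algorithm 2 keeps at most $m+O(k/\varepsilon^2)$ columns of $B$ and $n+O(k/\varepsilon^2)$ rows of $G$, and*
$$|\tilde\sigma_i^2-\sigma_i^2|\le\varepsilon(\sigma_i^2+\lambda)\quad\text{for all }i,\qquad\|B^\dagger(A-X)G^\dagger\|_F^2\le\Delta_k+\varepsilon k\lambda .$$
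*For $\lambda=\Delta_k/k>0$, the squared error is at most $(1+\varepsilon)\Delta_k$.*

*Proof.* Nonsingular transformations of the rows of $B$ and the columns of $G$ commute with the weights. After making the corresponding changes in $A$ and rescaling it, we may assume
$$BB^{\mathrm T}=I,\qquad G^{\mathrm T}G=I,\qquad\lambda=1.$$
Then $\Delta_k\le k$. Put
$$S=(B_vB_v^{\mathrm T})^{-1/2},\qquad C=A(G_w^{\mathrm T}G_w)^{-1/2},\qquad N=[A\ \ C].$$
The $\tilde\sigma_i$ are the singular values of $SC$.

*Step 1: sizes and singular values.* By Lemma 4.1,
$$\operatorname{tr}\big(NN^{\mathrm T}(NN^{\mathrm T}+I)^{-1}\big)\le\operatorname{tr}\big((AA^{\mathrm T}+CC^{\mathrm T})(AA^{\mathrm T}+I)^{-1}\big)=O(k).$$
So line 3 can use $p=O(k/\omega^2)$ and $r=p\omega^2/(1-\omega^2)$. We obtain
$$
CC^{\mathrm T}\approx_{\omega,1}AA^{\mathrm T},\qquad N^{\mathrm T}S^2N\approx_{\omega,1}N^{\mathrm T}N. \tag{4.1}
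$$
The trailing block of the second relation is $C^{\mathrm T}S^2C\approx_{\omega,1}C^{\mathrm T}C$. Comparing eigenvalues twice gives
$$|\tilde\sigma_i^2-\sigma_i^2|=O(\omega)(\sigma_i^2+1).$$
The second relation in (4.1) also gives $\pm N^{\mathrm T}(S^2-I)N\preceq3\omega(N^{\mathrm T}N+I)$. Hence, for all $y$ and $z$,
$$
|(Ny)^{\mathrm T}(S^2-I)Nz|\le3\omega\,(\|Ny\|^2+\|y\|^2)^{1/2}(\|Nz\|^2+\|z\|^2)^{1/2}. \tag{4.2}
$$

*Step 2: splitting the error.* Let $\tilde U\tilde\Sigma\tilde V^{\mathrm T}$ be the truncated SVD of $SC$ of rank $k'$. Define
$$C_1=C\tilde V,\qquad C_2=C(I-\tilde V\tilde V^{\mathrm T}),\qquad F=C_1\tilde\Sigma^{-1},\qquad\Pi=F\tilde U^{\mathrm T}S .$$
Then $SF=\tilde U$ and $X=\Pi A$. Moreover,
$$\Pi C_1=C_1,\qquad\Pi C_2=0,\qquad C_1^{\mathrm T}S^2C_2=0 .$$
Since $\|SC_1\xi\|^2=\|\tilde\Sigma\xi\|^2\ge4\omega\|\xi\|^2$, relation (4.1) yields
$$
2\omega\|\xi\|^2\le\tfrac12\|\tilde\Sigma\xi\|^2\le\|C_1\xi\|^2\le2\|\tilde\Sigma\xi\|^2. \tag{4.3}
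$$
In particular, $\|F\|^2\le2$. Let $P$ be the orthogonal projector onto $\operatorname{Ran}C_1$. The range of $\Pi$ is also $\operatorname{Ran}C_1$, so
$$
\|A-X\|_F^2=\Delta_k+\operatorname{ex}(AA^{\mathrm T},P)+\|(\Pi-P)A\|_F^2. \tag{4.4}
$$

*Step 3: the excess.* By the definition of $k'$,
$$\operatorname{ex}(C^{\mathrm T}S^2C,\tilde V\tilde V^{\mathrm T})\le4\omega k .$$
The squared singular values with indices $k+1,\dots,2k$ sum to $O(k)$ for each of $A$, $C$ and $SC$. Lemma 2.1 therefore gives $\operatorname{ex}(C^{\mathrm T}C,\tilde V\tilde V^{\mathrm T})=O(\omega k)$.

Since $\|PC\|_F\ge\|C\tilde V\|_F$, we also have $\operatorname{ex}(CC^{\mathrm T},P)=O(\omega k)$. A second application of Lemma 2.1 gives
$$\operatorname{ex}(AA^{\mathrm T},P)=O(\omega k).$$

*Step 4: the oblique part.* By (4.1), $AA^{\mathrm T}\preceq\rho CC^{\mathrm T}+\omega I$. Hence $A$ equals $[\sqrt\rho\,C\ \ \sqrt\omega\,I]$ times a matrix of norm at most one. That is,
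$$A=C\Xi+A_0,\qquad\|\Xi\|^2\le\rho,\qquad\|A_0\|^2\le\omega .$$
Since $A_0=N\begin{bmatrix}I\\-\Xi\end{bmatrix}$, relation (4.1) gives $\|SA_0\|^2=O(\omega)$. Now
$$(\Pi-P)A=-PC_2\Xi+F\tilde U^{\mathrm T}SA_0-PA_0 .$$
Each of the last two terms has rank at most $k$ and squared spectral norm $O(\omega)$. Their squared Frobenius norms are thus $O(\omega k)$.

For the first term, fix $y$ and write $PC_2y=C_1\xi$. From $C_1^{\mathrm T}S^2C_2=0$, (4.2) and (4.3),
$$\|C_1\xi\|^2=-(C_1\xi)^{\mathrm T}(S^2-I)C_2y\le3\omega\cdot\omega^{-1/2}\|C_1\xi\|\,(\|C_2y\|^2+\|y\|^2)^{1/2}.$$
Using (4.1) once more,
$$\|PC_2y\|^2=O(\omega)\,(\|SC_2y\|^2+\|y\|^2).$$
Sum this over an orthonormal basis of the row space of $PC_2$, which has at most $k$ elements. The singular values of $SC_2$ are the $\tilde\sigma_i$ with $i>k'$, so
$$\|PC_2\|_F^2=O(\omega)\Big(\sum_{i=k'+1}^{k'+k}\tilde\sigma_i^2+k\Big)=O(\omega k).$$

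By (4.4), $\|A-X\|_F^2\le\Delta_k+O(\omega k)$. Taking $c$ small enough completes the proof. ∎

## 5 Examples

The following examples are analytic. We report no numerical experiments.

**Example 5.1 (Schur complements).** Take $A=[I_r\ \ 0]$ and $\lambda=0$. Then $M(w)^{-1}$ is the Schur complement of $B_w^{\mathrm T}B_w$ onto the first $r$ coordinates. For any integer $s>r$, Theorem 3.4 with $p=s-r$ preserves this Schur complement using $(n-r)+s$ rows, with relative condition number at most
$$\left(\frac{\sqrt s+\sqrt r}{\sqrt s-\sqrt r}\right)^2 .$$
For $n=r$ this is the bound of [3]. Each eliminated variable thus adds one row to the count and nothing to the distortion. For incidence matrices, the resulting subgraph also avoids the logarithmic factor in [11].

**Example 5.2 (all generalized singular value pairs).** Take $\lambda=1$, so that $r_\lambda=\sum_i\gamma_i^2$. Inequality (3.8) implies
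$$\rho^{-1}(M_0+I)\preceq M+I\preceq\rho(M_0+I).$$
Since $\beta_i^2=1/(1+\sigma_i^2)$, we get $\rho^{-1}\le\tilde\beta_i^2/\beta_i^2\le\rho$ for every $i$. Hence all the $\beta_i$, however small, are preserved to relative accuracy $\varepsilon$ by $n+O((1+\sum_i\gamma_i^2)/\varepsilon^2)$ rows.

**Example 5.3 (a lower bound).** We use the complete graph, the standard hard instance for sparsification [3]. Let the columns of $Q\in\mathbb R^{(k+1)\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $B_0$ have the rows
$$(\mathbf e_i-\mathbf e_j)^{\mathrm T}Q/\sqrt{k+1},\qquad i<j.$$
Then $B_0^{\mathrm T}B_0=I_k$. For $n\ge k$, put
$$A=[I_k\ \ 0],\qquad B=\operatorname{diag}(B_0,I_{n-k}).$$
Thus $\sigma_1=\dots=\sigma_k=1$ and $\Delta_k=0$.

Suppose that $B_w$ has full column rank and $|\tilde\sigma_i^2-1|\le\varepsilon\le1/2$ for $i\le k$. All $n-k$ rows of the identity block must be kept. Let $s$ be the number of rows kept from $B_0$.

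Give the corresponding edges the weights $c_{ij}=(1-\varepsilon^2)w_{ij}/(k+1)$. The Laplacian $\mathcal L$ of this graph has its $k$ nonzero eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Hence
$$\|\mathcal L-QQ^{\mathrm T}\|_F^2\le k\varepsilon^2,\qquad\sum_{i<j}c_{ij}=\tfrac12\operatorname{tr}\mathcal L\ge k/4 .$$
If $s\le k^2/8$, the off-diagonal entries and the Cauchy–Schwarz inequality give
$$k\varepsilon^2\ge2\sum_{c_{ij}>0}\Big(c_{ij}-\frac1{k+1}\Big)^2\ge\frac2s\Big(\frac k4-\frac s{k+1}\Big)^2\ge\frac{k^2}{32s}.$$
Therefore $s\ge\min\{k^2/8,\ k/(32\varepsilon^2)\}$.

For $k^{-1/2}\le\varepsilon\le1/8$, at least $n+k/(64\varepsilon^2)$ rows are thus necessary. In this range, the count for the singular value bound in Theorem 3.5 is optimal up to the constant multiplying $k/\varepsilon^2$.

## 6 Conclusion

A reference matrix in a GCUR or RSVD-CUR decomposition can be reduced to a nearly square weighted submatrix. Its oversampling is governed by the target rank and the accuracy, rather than by its size or conditioning. For pairs, one inequality covers every oversampling parameter $p\ge1$ and every spectrum, with the twice-Ramanujan constant. For triplets, both reference matrices can be compressed while the truncated RSVD stays nearly optimal.

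These results concern the amount of data that must be kept. Algorithm 1 works with the full pair, and its operation count is a polynomial of high degree, so it does not accelerate a single GSVD computation. We have not analyzed it in finite precision. Our lower bound concerns the singular values of pairs, and it leaves open whether fewer rows suffice for the approximation error alone.

## References

[1] Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, STOC, 2015.

[2] H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl., 34 (2013).

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput., 41 (2012).

[4] Z. Cao, Y. Wei and P. Xie, Randomized GCUR decompositions, arXiv:2301.13163.

[5] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, Dimensionality reduction for k-means clustering and low rank approximation, STOC, 2015.

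[6] M. B. Cohen, C. Musco and C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, SODA, 2017.

[7] M. B. Cohen, J. Nelson and D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, arXiv:1507.02268.

[8] M. Dereziński and M. K. Warmuth, Reverse iterative volume sampling for linear regression, J. Mach. Learn. Res., 19 (2018).

[9] P. Y. Gidisu and M. E. Hochstenbach, A generalized CUR decomposition for matrix pairs, arXiv:2107.03126.

[10] P. Y. Gidisu and M. E. Hochstenbach, A restricted SVD type CUR decomposition for matrix triplets, arXiv:2204.02113.

[11] H. Li and A. Schild, Spectral subspace sparsification, arXiv:1810.03224.

[12] A. K. Saibaba, J. Hart and B. van Bloemen Waanders, Randomized algorithms for generalized singular value decomposition with application to sensitivity analysis, arXiv:2002.02812.

[13] D. C. Sorensen and M. Embree, A DEIM induced CUR factorization, SIAM J. Sci. Comput., 38 (2016).

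[14] W. Xu, W. Shen, W. Li, W. Gao and Y. Li, Fast randomized algorithms for low-rank matrix approximations with applications in global comparative analysis of a class of data sets, arXiv:2404.09459.

[15] H. Zha, The restricted singular value decomposition of matrix triplets, SIAM J. Matrix Anal. Appl., 12 (1991).

[16] G. Zhang, H. Li and Y. Wei, CPQR-based randomized algorithms for generalized CUR decompositions, arXiv:2303.06958.
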